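# The Price of Unlabelled References in Proactive Memory Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

An assistant that volunteers memories can set its threshold without labels by scoring $K$ earlier messages against its store, as the cue-swap gate of Chen and Wang does. These reference messages may have relevant memories of their own, and the gate then loses recall. We determine how much of the loss any score-based gate can recover. We assume that scores are independent, that irrelevant scores share one unknown continuous law, and that each reference has at most $r$ relevant memories, whose scores are stochastically larger.

When relevant and irrelevant scores are perfectly separated, the best hit rate that can be guaranteed at false-alarm rate $\alpha$ is exactly $\min\{1,\alpha/b\}$. Here $b$ is a birthday-problem probability of order $\min\{1,(r+1)K^{-1/(r+1)}\}$. At $\alpha=0.05$, guaranteeing perfect recall takes $19$ references if $r=0$ and at least $615$ if $r=1$. Over all concave ROC curves, and for $\alpha\le1/4$, the minimax fraction of the oracle's hits that is lost is $\min\{1,\sqrt{(r+1)/\alpha}\,K^{-1/(2r+2)}\}$, up to universal constants. These guarantees collapse as $r$ passes $\ln K/\ln\ln K$. If the null law may vary between cues, the loss need not vanish even for $r=1$.

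## 1 Introduction

A recollection seems striking when it stands out from those that usually come to mind. This is a poor standard for someone who is often reminded of things that matter. An assistant that compares today's best memory match with the best matches of earlier messages has the same difficulty. The more of those matches were real, the higher it sets the bar.

Chen and Wang [1] propose this comparison as the *cue-swap gate*. On LongMemEval it recalls about as much as a threshold tuned with labels. On LoCoMo, with references from the same conversation, it recalls $3.5\%$ at store size $256$, against $13\%$ for the tuned threshold [1, §5.5]. They attribute the gap to references whose own evidence is in the store, and note that a deployed assistant faces this situation. Their bound for every gate [1, Theorem 6] allows the gate to know the score distributions, so it does not say whether a better label-free gate could close the gap.

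We answer this question for independent scores with a common unknown null law, when each of $K$ references has at most $r$ relevant memories. Such references are worth about $K^{1/(r+1)}/(r+1)$ clean ones. There are four results.

- **Exact guarantee.** Under perfect separation we find the minimax hit rate for every store size, $K$, $r$ and $\alpha$ (Theorem 1). An optimal gate reads the $(r+1)$-th best score of each reference. For $r\ge1$, a gate that reads only the $r$ best cannot guarantee more than $\alpha$.
- **Minimax regret.** For concave ROC curves and $\alpha\le1/4$, we determine the unavoidable loss against the oracle threshold up to universal constants (Theorem 3). Allowing one relevant memory per reference slows the rate from $K^{-1/2}$ to $K^{-1/4}$.
- **Binormal scores.** In a fixed equal-variance binormal model whose oracle hit rate exceeds $\alpha$, suitable references force a loss of order at least $K^{-1/(2r+1)}$. With clean references the cue-swap gate loses $O(1/K)$ (Theorem 5).
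- **Heterogeneous cues.** If each cue draws its own null law, the exact guarantee survives, but for $r\ge1$ no number of references removes the worst-case loss (Proposition 6).

## 2 Related work

**Conformal calibration.** The cue-swap gate thresholds a conformal p-value [2, 3]. With clean references, the floor $1/(K+1)$ of this p-value limits power even for a perfect score [1, 4]. Bashari, Sesia and Romano [5] show that high-scoring contamination makes conformal tests conservative, and they recover power with a small labelling budget; see also [6]. These works analyse particular procedures with one score per reference. Our lower bounds cover all procedures and give them the whole row of scores of every reference.

**Unknown null distributions.** Carpentier, Delattre, Roquain and Verzelen [7] obtain minimax rates for a Gaussian null under one-sided contamination. We borrow their stochastic-dominance assumption and the strategy of inverting tests built from polynomials. Roquain and Verzelen [8] ask when a procedure that learns the null can imitate an oracle, and Kotekal and Gao [9] give optimal rates for estimating a Gaussian null. The null in these rate results is known up to location and scale. Ours is arbitrary and is identified through the bound $r$.

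**Runner-up scores.** Using lower-ranked matches as evidence about wrong matches is an established idea. It underlies Lowe's ratio test [10] and decoy-free error estimates in proteomics, which fit parametric models to second-best and lower scores [11, 12]. We claim no novelty for the idea. What we add is the exact minimax guarantee and the optimal rate.

**Techniques.** The lower bounds in Theorems 3 and 5 use moment matching [13], which also explains the slow estimation rates of finite mixtures [14]. Our second-moment calculations use the orthogonal expansion of Hoeffding [15]. The constant in Theorem 1 belongs to the generalised birthday problem of Klamkin and Newman [16].

## 3 Calibration as testing with contaminated references

Fix $\alpha\in(0,1)$, $K\ge1$ and $r\ge0$. Write $m=r+1$, and let the store hold $N\ge m$ memories. The scores form an array $(S_{kj})$ with $N$ columns. Row $0$ belongs to the current cue and rows $1,\dots,K$ to the references. An *instance* specifies a continuous distribution function $F$, a law $G$ and a law for the references, subject to the following.

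- **(A1)** On a null store the entries of row $0$ are i.i.d. with law $F$. On a positive store one uniformly placed entry is relevant and has law $G$ instead, independently of the rest.
- **(A2)** The references are independent of row $0$ and of its relevant position. Given a latent variable, such as the relevance labels, their entries are independent and at most $r$ in each row are relevant. Irrelevant entries have law $F$, and relevant entries are stochastically at least as large as $F$.

The references are *clean* if they have no relevant entries. A *gate* is a measurable, possibly randomised rule that maps the array to silence or to a position. It may depend on $N,K,r$ and $\alpha$. It is *valid* if it speaks on null stores with probability at most $\alpha$ in every instance. Its hit rate $\mathrm{Hit}$ is the probability that it names the relevant position on a positive store.

Let $T_k$ be the best score of row $k$, and $M_k$ its $m$-th best. The cue-swap gate names the arg-max of row $0$ when $1+\#\{k\ge1:T_k\ge T_0\}\le\alpha(K+1)$.

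**The oracle.** Write $\bar F=1-F$, and let $R(u)=\mathbb P(\bar F(Y)\le u)$, with $Y\sim G$, be the ROC curve. A gate that knows $F$ attains false-alarm rate $a$ by naming the arg-max when $\bar F(T_0)\le p(a):=1-(1-a)^{1/N}$. The values of $\bar F$ at the irrelevant scores are independent uniforms. So, as in [1, Proposition 1], its hit rate is
$$H(a)=\int_{[0,p(a)]}(1-u)^{N-1}\,dR(u).$$
We write $p=p(\alpha)$ and $\mathrm{Hit}_N=H(\alpha)$, and use $\alpha\le Np\le-\ln(1-\alpha)$. If $R$ is concave, so is $H$, because $H'(a)=R'(p(a))/N$ almost everywhere.

## 4 Theory: the price of unlabelled references

### 4.1 Perfect separation

Call an instance *separated* if, for some $\tau$, $F(\tau)=1$ and every relevant score exceeds $\tau$ almost surely. The oracle then hits with probability one at every store size, so any loss is due to calibration. Define
$$b=\int_0^1N(1-u)^{N-1}\,\mathbb P\big(\mathrm{Bin}(N,u)\le r\big)^K\,du .$$
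This is the probability that $T_0>\max_{k\ge1}M_k$ when all scores are i.i.d. and continuous.

**Theorem 1 (Exact guarantee).** *Assume (A1)–(A2).*

*(i) The best guarantee is*
$$\max_{\text{valid gates}}\ \inf_{\text{separated instances}}\mathrm{Hit}=\min\{1,\alpha/b\}.$$
*It is attained by the **runner-up gate**. When $T_0>\max_{k\ge1}M_k$, this gate names the arg-max with probability $\min\{1,\alpha/b\}$. Otherwise it is silent.*

*(ii) Let $r\ge1$. If a valid gate reads only row $0$ and the $r$ best scores of each reference, its infimum hit rate over separated instances is at most $\alpha$, for every $K$.*

Part (ii) applies to the cue-swap gate. Both impossibility statements use validity only on an array of i.i.d. uniform scores. They therefore also hold for every gate that is valid under exchangeability of the cues. All proofs are in Appendix A.

To see where $b$ comes from, read the scores in decreasing order. While no reference has appeared $m$ times, all the reference scores read so far could be relevant. They could equally be the upper tail of the null. A gate that never misses must speak whenever $T_0$ comes this early.

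**Proposition 2 (Exchange rate).** *Let $w=mK^{-1/m}$. For every $N\ge m$,*
$$(1-2^{-m})\big(1-e^{-w/(2e)}\big)\le b\le\min\{1,5w\}.$$
*As $N\to\infty$, $b$ tends to*
$$b_\infty=\int_0^\infty e^{-x}\,\mathbb P(\mathrm{Poisson}(x)\le r)^K\,dx,$$
*and $b_\infty\sim\Gamma(1+1/m)\,(m!/K)^{1/m}$ as $K\to\infty$ with $m$ fixed. For $r=0$, $b=1/(K+1)$. For $r=1$,*
$$b\ge b_\infty=\frac{Q(K+1)}{K+1},\qquad Q(n)=\sum_{j=1}^n\frac{n!}{(n-j)!\,n^j}.$$

Thus $1/b$, which is of order $1+K^{1/m}/m$, plays the part that $K+1$ plays for clean references.

The function $Q$ is Ramanujan's function from the birthday problem [17, §1.2.11.3]. Its values include $Q(200)\approx17.398$, $Q(615)\approx30.752$ and $Q(616)\approx30.777$. Take $\alpha=0.05$ and $r=1$. With the $199$ references used in [1], no valid gate can guarantee a hit rate of $58\%$, even for a perfect scorer. Guaranteed perfect recall needs $K\ge615$, and $615$ references suffice for large $N$. The corresponding number for $r=0$ is $19$. For $r=2$, the leading term of $b_\infty$ puts it at roughly $3\times10^4$.

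### 4.2 All concave ROC curves

When the score distributions overlap, we compare a gate with the oracle. The *minimax regret* is
$$\Delta^*=\inf_{\text{valid gates}}\ \sup_{\text{instances with concave }R}\Big(1-\frac{\mathrm{Hit}}{\mathrm{Hit}_N}\Big).$$
Concavity says that a higher score is never weaker evidence of relevance. We use a ratio because $\mathrm{Hit}_N$ can itself be small on a large store.

**Theorem 3 (Minimax regret).** *Assume (A1)–(A2) and $\alpha\le1/4$, and put*
$$\varepsilon=\sqrt{\frac w\alpha}=\sqrt{\frac{r+1}{\alpha}}\;K^{-1/(2r+2)}.$$
*For all $K\ge1$, $r\ge0$ and $N\ge r+1$,*
$$\tfrac1{40}\min\{1,\varepsilon\}\ \le\ \Delta^*\ \le\ \min\{1,24\varepsilon\}.$$
*The lower bound uses two instances with $\mathrm{Hit}_N\ge3/4$. In each, the reference rows are i.i.d. and all relevant scores share one law.*

By Proposition 2, $\Delta^*$ is of order $\min\{1,\sqrt{b/\alpha}\}$, so the same exchange rate governs both theorems. For regret at most $\Delta<1/40$,
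$$K\ge\Big(\frac{m}{1600\,\alpha\Delta^2}\Big)^m\ \text{ is necessary},\qquad K\ge\Big(\frac{576\,m}{\alpha\Delta^2}\Big)^m\ \text{ is sufficient}.$$
The clean sample size, of order $1/(\alpha\Delta^2)$, is raised to the power $r+1$.

The lower bound constructs references that resemble clean references from the heavier null $(1-\theta)F+\theta G$. Their densities agree through order $\theta^r$.

For $r=0$ the cue-swap gate attains the upper bound. For $r\ge1$ we use Algorithm 1, in which $e_m$ is the elementary symmetric polynomial of degree $m$. Any $m$ entries of a reference include an irrelevant one. At a fixed threshold $t$, the mean of the polynomial $\hat\Psi_t$ below therefore has its smallest root at $\bar F(t)$. The algorithm tests whether this root lies below $p$.

> **Algorithm 1.** Moment gate, for $r\ge1$ and $\varepsilon\le1/24$.
>
> 1. Set $t=T_0$ and $I_{kj}=\mathbf 1\{S_{kj}\ge t\}$.
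> 2. Form $\hat\Psi_t(x)=K^{-1}\sum_{k=1}^Ke_m(I_{k1}-x,\dots,I_{kN}-x)$.
> 3. With $\beta=(\alpha/m)^m$, *accept* $t$ if some $x\in[0,p)$ satisfies
> $$\hat\Psi_t(x)\le\tfrac14(1-x/p)^m\big(\hat\Psi_t(0)+\beta\big).$$
> 4. If $t$ is accepted, name the arg-max of row $0$ with probability $1/(1+16\varepsilon)$. Otherwise stay silent.

The constants above do not depend on $r$, so we may let $r$ grow with the history.

**Corollary 4 (Breakdown point).** *Fix $\alpha\le1/4$ and $\eta\in(0,1)$, and let $K\to\infty$ with any $N\ge r+1$.*

*(i) If $r+1\le(1-\eta)\ln K/\ln\ln K$, then $\Delta^*\to0$.*

*(ii) If $r+1\ge(1+\eta)\ln K/\ln\ln K$, the best hit rate guaranteed on separated instances tends to $\alpha$.*

In the second regime the references are asymptotically useless in the worst case. A gate that ignores them and names the arg-max with probability $\alpha$ has the same limiting guarantee.

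### 4.3 Binormal scores

The hard instances of Theorem 3 have a corner in the ROC curve. The slowdown persists in the binormal model of [1], even for a gate designed for the particular $F$ and $G$, provided that it remains valid.

**Theorem 5 (Binormal scores).** *Fix $F=\mathcal N(0,1)$ and $G=\mathcal N(d,1)$ with $d>0$. Fix $r$, $N\ge r+1$ and $\alpha$, and suppose $\mathrm{Hit}_N>\alpha$. There is $c>0$ such that, for every large $K$, some instance with these $F$ and $G$ forces every valid gate to have*
$$\mathrm{Hit}\le\mathrm{Hit}_N-cK^{-1/(2r+1)}.$$
*Its reference rows are i.i.d., and their relevant scores have law $G$. With clean references, the cue-swap gate has $\mathrm{Hit}\ge\mathrm{Hit}_N-O(1/K)$.*

### 4.4 Heterogeneous cues

Per-cue normalisation aims at a common null law but need not achieve it. Suppose instead that the rows have i.i.d. random continuous null laws $F_0,\dots,F_K$. Given these, let (A1)–(A2) hold with $F_k$ in row $k$, where $G$ may depend on $F_0$. The references remain independent of row $0$, and rates are averaged over the draws.

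**Proposition 6 (Heterogeneous cues).**

*(i) The runner-up gate is valid in this larger model. Hence Theorem 1(i) still holds, with separation at a common $\tau$.*

*(ii) Let $r\ge1$, and let $x>0$ solve $(1+x)e^{-x}=1-\alpha$. For every $K$ there is a heterogeneous instance, with a concave ROC curve for each cue, on which every valid gate has $\mathrm{Hit}\le\alpha$. On the same instance, a global best-score threshold with false-alarm rate $\alpha$ has hit rate $1-e^{-x}$.*

At $\alpha=0.05$ these hit rates are $5\%$ and about $30\%$. The common null law therefore cannot be dropped from the upper bound of Theorem 3.

## 5 Design implications

1. **Keep more than the best score of each reference.** If a reference can have $r$ relevant memories, its $r$ best scores give no worst-case guarantee beyond $\alpha$.
2. **Count references at the exchange rate.** For $r=1$ and a large store, $199$ references guarantee about as much as ten or eleven clean ones under perfect separation. A better scorer does not change this guarantee, since the scorer is already perfect.
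3. **Consider a small verified reference set.** Under perfect separation and at $\alpha=0.05$, nineteen cues known to have no relevant memory guarantee perfect recall. Unverified cues need to number in the hundreds for $r=1$.

## 6 Limitations

The results concern gates that see the score array and must control false alarms for an unknown null. A parametric null, or outside knowledge of which pairs are irrelevant, can evade the lower bounds. The bounds are worst-case statements. We ran no experiments and do not claim that they account for the size of the LoCoMo gap.

Our gates need a known bound $r$ and conditionally independent scores, which session structure and hub memories can violate. The constants in Theorem 3 are not optimised, and Algorithm 1 is meant to establish the rate rather than to be deployed. For $r\ge1$ we do not show that the exponent in Theorem 5 is sharp.

**Use of AI assistants.** The text and proofs were produced by Claude (Anthropic).

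## Appendix A: Proofs

**Proof of Theorem 1.** (i) By (A2),
$$\mathbb P(M_k<t\text{ for all }k\ge1)\le\mathbb P\big(\mathrm{Bin}(N,\bar F(t))\le r\big)^K.$$
On a null store, $\bar F(T_0)$ has density $N(1-u)^{N-1}$ and is independent of the references. Hence $\mathbb P(T_0>\max_{k\ge1}M_k)\le b$, and the runner-up gate is valid. In a separated instance every $M_k$ with $k\ge1$ is at most $\tau$, and the relevant entry is the only entry of row $0$ above $\tau$. The gate therefore hits with probability $\min\{1,\alpha/b\}$.

Conversely, let a valid gate have hit rate at least $h$ on every separated instance. Run it on an array of i.i.d. $\mathrm U[0,1]$ scores, where it speaks with probability at most $\alpha$. Fix $n$ and put $\tau_i=i/n$. For $1\le i<n$ define two events:

- $B_i$: row $0$ has exactly one entry above $\tau_i$, and this entry is at most $\tau_{i+1}$;
- $C_i$: every reference has at most $r$ entries above $\tau_i$.

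The $B_i$ are disjoint. Given $B_i\cap C_i$, the rows are still independent. Row $0$ is a positive row with $F=\mathrm U[0,\tau_i]$ and $G=\mathrm U[\tau_i,\tau_{i+1}]$. Each reference has a random set of at most $r$ entries with law $\mathrm U[\tau_i,1]$, and its other entries have law $F$, independently given that set. This is a positive store of a separated instance, so the gate speaks with conditional probability at least $h$. Thus
$$\alpha\ge h\,\mathbb P\Big(\bigcup_i(B_i\cap C_i)\Big).$$
As $n\to\infty$, the indicator of the union tends almost surely to $\mathbf 1\{T_0>\max_{k\ge1}M_k\}$. Hence $\alpha\ge hb$.

(ii) Condition the uniform array on $B_i$ alone. In each reference with more than $r$ entries above $\tau_i$, keep the $r$ largest and redraw its other entries above $\tau_i$ from $\mathrm U[0,\tau_i]$. The input of the gate does not change. Given the positions and values of the reference entries that remain above $\tau_i$, all other reference entries are i.i.d. $\mathrm U[0,\tau_i]$. The new array is therefore a positive store of a separated instance. So $\alpha\ge h\,\mathbb P(\bigcup_iB_i)$, and the right side tends to $h$. ∎

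**Proof of Proposition 2.** Let $U$ be the minimum of $N$ independent uniforms, and put $g(x)=\mathbb P(\mathrm{Bin}(N,x/N)\le r)^K$. Then $b=\mathbb Eg(NU)$, and $NU$ has density at most $1$. We use $(N/m)^m\le\binom Nm\le(eN/m)^m$.

A union bound gives $g(x)\ge1-K(ex/m)^m$, which is at least $1-2^{-m}$ for $x\le w/(2e)$. Together with $\mathbb P(NU\le x)\ge1-e^{-x}$, this proves the lower bound.

For $x\le1/2$, the probability that the binomial equals $m$ is at least $(x/m)^m/2$. Therefore
$$g(x)\le\exp\big(-\tfrac12(x/w)^m\big)\qquad(0\le x\le1/2).\tag{1}$$
For the upper bound we may assume $w\le1/5$. Since $g$ is nonincreasing,
$$b\le w+\int_w^{1/2}e^{-x/(2w)}\,dx+e^{-1/(4w)}\le w+2w+4w/e\le5w.$$

The limit in $N$ follows by dominated convergence, as the density of $NU$ is at most $e^{-x/2}$ for $N\ge2$. In $b_\infty$ substitute $x=(m!/K)^{1/m}y$. The integrand tends to $e^{-y^m}$. The bound (1) passes to the Poisson limit, dominates the range $x\le1/2$, and by monotonicity makes the remaining range exponentially small in $K$. This gives the asymptotic formula.

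For $r=0$, symmetry gives $b=1/(K+1)$. For $r=1$, substituting $(1-u)^N=e^{-x}$ gives
$$b=\int_0^\infty e^{-(K+1)x}\big(1+N(e^{x/N}-1)\big)^Kdx\ \ge\int_0^\infty e^{-(K+1)x}(1+x)^Kdx=b_\infty .$$
Expanding $(1+x)^K$ and integrating each term gives $Q(K+1)/(K+1)$. ∎

The next lemma builds references that imitate clean ones. We write $\chi^2(G\|F)=\int(dG/dF-1)^2\,dF$.

**Lemma 7.** *Let $\chi^2=\chi^2(G\|F)<\infty$, $0<\theta<1/N$ and $F_\theta=(1-\theta)F+\theta G$. The numbers*
$$\pi_i=\binom Ni\theta^i\sum_{l=0}^{r-i}\binom{N-i}{l}(-\theta)^l,\qquad0\le i\le r,$$
*form a probability vector. Let $P_\theta$ be the law of a row obtained by drawing $i$ from $\pi$, choosing $i$ positions uniformly, and drawing independent entries from $G$ there and from $F$ elsewhere. With $y=N\theta^2\chi^2$,*
$$\max\Big\{\chi^2(P_\theta\|F_\theta^{\otimes N}),\ \chi^2(F_\theta^{\otimes N}\|P_\theta)\Big\}\le\frac{e^y}{1-N\theta}\cdot\frac{y^m}{m!}.$$

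*Proof.* Let $L_j$ be $dG/dF$ evaluated at the $j$-th entry. With respect to $F^{\otimes N}$, the law $F_\theta^{\otimes N}$ has density
$$\prod_j\big(1+\theta(L_j-1)\big)=\sum_{A\subseteq\{1,\dots,N\}}\theta^{|A|}\prod_{j\in A}(L_j-1).$$
Keep only the terms with $|A|\le r$ and multiply out. The coefficient of $\prod_{j\in B}L_j$, for $|B|=i$, is $\pi_i/\binom Ni$. The truncated sum integrates to $1$, so $\sum_i\pi_i=1$. Since $N\theta<1$, the terms of the alternating sum defining $\pi_i$ decrease in absolute value. Hence $\pi_i\ge0$ and $\pi_0\ge1-N\theta$.

The truncated sum is thus the density of $P_\theta$, and both densities are at least $1-N\theta$. The products $\prod_{j\in A}(L_j-1)$ are orthogonal in $L^2(F^{\otimes N})$, with squared norms $(\chi^2)^{|A|}$. The squared norm of the difference of the two densities is therefore
$$\sum_{j\ge m}\binom Nj(\theta^2\chi^2)^j\le e^y\,\frac{y^m}{m!}.$$
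Dividing by $1-N\theta$ bounds both divergences. ∎

**Proof of Theorem 3, lower bound.** Since $\alpha\le1/4$, we have $\alpha\le Np\le4\alpha/3\le1/3$. Put $\eta=\min\{1,\varepsilon\}/4$ and $\theta=\eta p$. Consider two instances.

- Instance I has $F=\mathrm U[0,1]$, $G=\mathrm U[1-p,1]$ and references with law $P_\theta^{\otimes K}$.
- Instance II has null law $F_\theta$ and clean references. Its relevant law is $F_\theta$ conditioned on its upper tail of mass $p$.

Both have $R(u)=\min\{1,u/p\}$ and $\mathrm{Hit}_N=\alpha/(Np)\ge3/4$. Let $\mathbb E$ and $\mathbb E'$ denote expectation over the reference array $D$ in I and II.

*The reference laws are close.* Here $\chi^2\le1/p$, so $y\le\eta^2Np\le\min\{w/12,1/48\}$. Also $N\theta\le\eta/3\le1/12$. The Kullback–Leibler divergence is additive over rows and is at most the chi-square divergence. By Lemma 7, the Kullback–Leibler divergence between the two laws of $D$ is at most
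$$\tfrac{12}{11}e^{1/48}K\Big(\frac{ew}{12m}\Big)^m=\tfrac{12}{11}e^{1/48}\Big(\frac e{12}\Big)^m<\tfrac12 .$$
By Pinsker's inequality their total variation distance is at most $1/2$.

*Hits in I cost false alarms in II.* Fix a valid gate with regret at most $\Delta$ on both instances, and condition on $D$. Let $\alpha V(D)$ be the probability that it speaks when row $0$ has law $F_\theta^{\otimes N}$. Let $B$ be the event that row $0$ has an entry in $[1-p,1]$. Let $\alpha s(D)$ be the probability that $B$ occurs and the gate speaks when row $0$ has law $F^{\otimes N}$. Since $F^{\otimes N}(B)=\alpha$, we have $s\le1$.

In each instance the relevant law has density $1/p$ with respect to the null law on the upper tail of mass $p$, and density $0$ elsewhere. The conditional hit rate is therefore $1/(Np)$ times the null probability of naming an entry in that tail. It is at most $\mathrm{Hit}_N\,s$ in I and at most $\mathrm{Hit}_N\min\{1,V\}$ in II. Validity in II gives $\mathbb E'V\le1$. Hence
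$$\mathbb E(1-s)\le\Delta,\qquad\mathbb E'(V-1)_+=\mathbb E'V-\mathbb E'\min\{1,V\}\le\Delta.\tag{2}$$

Put $\gamma=\eta/2$. On $B$, the density of $F_\theta^{\otimes N}$ with respect to $F^{\otimes N}$ is at least
$$(1-\theta)^{N-1}(1-\theta+\eta)\ge(1-N\theta)(1+\eta)\ge(1-\eta/3)(1+\eta)\ge1+\gamma.$$
So $V\ge(1+\gamma)s$ for every $D$.

*Conclusion.* Let $f=\min\{1,(V-1)_+/\gamma\}$, which lies in $[0,1]$. The two bounds on $s$ give $s\le(1+\gamma f)/(1+\gamma)$. By (2), $\mathbb E'f\le\Delta/\gamma$ and $\mathbb E(1-f)\le(1+\gamma)\Delta/\gamma$. The total variation bound now gives
$$\tfrac12\le\mathbb E'f+\mathbb E(1-f)\le(2+\gamma)\Delta/\gamma .$$
As $\gamma\le1/8$, we obtain $\Delta\ge\gamma/5=\min\{1,\varepsilon\}/40$. ∎

**Lemma 8.** *Assume (A2) and $\alpha\le1/4$. Fix $t$, and put $u=\bar F(t)$ and $\delta=4\varepsilon$. The test in step 3 of Algorithm 1 satisfies*
$$\mathbb P(t\text{ is rejected})\le\Big(\frac{\delta}{1-u/p}\Big)^{2m}\qquad\text{if }u<p,$$
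$$\mathbb P(t\text{ is accepted})\le\Big(\frac{\delta^2\alpha}{\min\{1,Nu\}\,(1-p/u)^2}\Big)^m\qquad\text{if }u>p.$$

*Proof.* Condition on the latent variable and let $q_{kj}=\mathbb EI_{kj}$. Then $q_{kj}\ge u$, with equality for all but at most $r$ entries of each row. By independence,
$$\Psi(x):=\mathbb E\hat\Psi_t(x)=K^{-1}\sum_ke_m(q_{k1}-x,\dots,q_{kN}-x).$$
Every product of $m$ factors contains one equal to $u-x$. Also $q_{kj}-x\ge q_{kj}(1-x/u)\ge0$ when $u>0$ and $0\le x\le u$. Hence
$$\Psi(u)=0,\qquad\Psi(0)\ge(Nu/m)^m,\qquad\Psi(x)\ge(1-x/u)^m\Psi(0),\tag{3}$$
the last for $u>0$ and $0\le x\le u$.

*Fluctuations.* Let $W=\sup_{0\le x\le u}|\hat\Psi_t(x)-\Psi(x)|$. Expanding $I_{kj}-x=(I_{kj}-q_{kj})+(q_{kj}-x)$ gives
$$\hat\Psi_t(x)-\Psi(x)=\frac1K\sum_k\sum_{1\le|A|\le m}\xi_{kA}\,c_{kA}(x),$$
where
$$\xi_{kA}=\prod_{j\in A}(I_{kj}-q_{kj}),\qquad c_{kA}(x)=e_{m-|A|}\big((q_{kj}-x)_{j\notin A}\big).$$
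The $\xi_{kA}$ are orthogonal, and $\mathbb E\xi_{kA}^2\le q_k^A:=\prod_{j\in A}q_{kj}$.

Because $q_{kj}\ge u$, we can write $c_{kA}(x)=\sum_{l<m}c_{kAl}(u-x)^l$ with $c_{kAl}\ge0$. Put $Z_l=K^{-1}\sum_{k,A}\xi_{kA}c_{kAl}$. The Cauchy–Schwarz inequality gives $W^2\le m\sum_{l<m}Z_l^2u^{2l}$. Since $\sum_lc_{kAl}^2u^{2l}\le c_{kA}(0)^2$,
$$\mathbb EW^2\le\frac m{K^2}\sum_{k,A}q_k^A\,c_{kA}(0)^2 .$$
Grouping the terms of $c_{kA}(0)$ by the relevant positions they use gives $c_{kA}(0)\le2^r\max\{1,Nu\}^m$. Counting the nonempty subsets of each $m$-set gives
$$\sum_Aq_k^A\,c_{kA}(0)=(2^m-1)\,e_m(q_{k1},\dots,q_{kN}).$$
With $m\le2^{m-1}$, we obtain
$$\mathbb EW^2\le\frac{8^m\max\{1,Nu\}^m\,\Psi(0)}{4K}.\tag{4}$$

*The case $u<p$.* Put $\rho=(1-u/p)^m$. If $t$ is rejected, the inequality of step 3 fails at $x=u$. By (3),
$$W\ge\hat\Psi_t(u)>\tfrac14\rho\big(\Psi(0)-W+\beta\big),$$
so $W>\rho(\Psi(0)+\beta)/5$. We have $Nu\le1$, $(\Psi(0)+\beta)^2\ge4\beta\Psi(0)$ and $K\beta=\varepsilon^{-2m}$. By (4) and Markov's inequality, rejection has probability at most $\frac{25}{16}(8\varepsilon^2)^m/\rho^2\le\delta^{2m}/\rho^2$.

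*The case $u>p$.* Now $Nu\ge\alpha$, so $\Psi(0)\ge\beta$. If $t$ is accepted through some $x<p$, then (3) gives, with $\rho=(1-x/u)^m$,
$$\rho\,\Psi(0)-W\le\hat\Psi_t(x)\le\tfrac14\rho\big(2\Psi(0)+W\big).$$
Thus $W\ge\frac25(1-p/u)^m\Psi(0)$. By (4) and Markov's inequality this has probability at most
$$\frac{25}{16}\cdot\frac{8^m\max\{1,Nu\}^m}{K\Psi(0)\,(1-p/u)^{2m}}.$$
The claim follows from $K\Psi(0)\ge\big(Nu/(\alpha\varepsilon^2)\big)^m$. ∎

**Proof of Theorem 3, upper bound.** The silent gate has regret $1$, so assume $\varepsilon\le1/24$, that is, $\delta\le1/6$.

*The case $r=0$.* Here $\varepsilon^2=1/(\alpha K)$, so $\ell=\lfloor\alpha(K+1)\rfloor\ge1$. Given the references, the cue-swap gate is a best-score threshold. Its conditional false-alarm rate $A$ is the $\ell$-th smallest of $K$ independent uniforms, so
$$\alpha-1/K\le\mathbb EA\le\alpha,\qquad\operatorname{Var}A\le\alpha/K.\tag{5}$$
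The gate is valid and has hit rate $\mathbb EH(A)$. As $H$ is nonnegative, nondecreasing and concave, $H(A)\ge H(\alpha)\min\{1,A/\alpha\}$. The regret is at most $\mathbb E(1-A/\alpha)_+\le\varepsilon^2+\varepsilon\le2\varepsilon$.

*Validity for $r\ge1$.* The references are independent of row $0$, so Lemma 8 applies conditionally at $t=T_0$. On a null store, $u=\bar F(T_0)$ is at most $p$ with probability $\alpha$, and $v=u/p$ has density at most $Np\le4\alpha/3$. Since $m\ge2$, for $v>1$ the acceptance probability is at most $\min\{1,z,z^2\}$, where
$$z=\frac{\delta^2\max\{\alpha,1/v\}}{(1-1/v)^2}.$$

For $1<v\le2$ we have $z\le2\delta^2/(v-1)^2$. This range contributes at most
$$\frac{4\alpha}3\int_0^\infty\min\{1,2\delta^2/s^2\}\,ds=\frac{8\sqrt2}3\,\alpha\delta\le3.8\,\alpha\delta .$$
For $v>2$ we have $z^2\le16\delta^4(\alpha^2+v^{-2})$. This range contributes at most
$$16\delta^4\alpha^2+\tfrac{32}3\alpha\delta^4\le15\alpha\delta^4\le0.1\,\alpha\delta.$$
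The total acceptance probability is at most $\alpha(1+4\delta)=\alpha(1+16\varepsilon)$. Step 4 therefore makes the gate valid.

*Hit rate for $r\ge1$.* The event that the relevant score $Y$ is the best in its row and $\bar F(Y)\in du$ has measure $(1-u)^{N-1}dR(u)$. On $[0,p]$ this measure has mass $\mathrm{Hit}_N$. By concavity of $R$, it consists of a possible atom at $0$ and a nonincreasing density. After normalisation it is therefore stochastically no larger than $\mathrm U[0,p]$.

By Lemma 8, the rejection probability is at most the nondecreasing function $\min\{1,\delta^2/(1-u/p)^2\}$. The uniform average of this function over $[0,p]$ is at most $2\delta$. Hence
$$\mathrm{Hit}\ge\frac{1-2\delta}{1+4\delta}\,\mathrm{Hit}_N\ge(1-6\delta)\,\mathrm{Hit}_N=(1-24\varepsilon)\,\mathrm{Hit}_N .\qquad∎$$

**Proof of Corollary 4.** Put $L=\ln K$. The quantity $\ln w=\ln m-L/m$ increases with $m$. At $m=cL/\ln L$ it equals $(1-1/c+o(1))\ln L$. In case (i), therefore, $w\to0$ and Theorem 3 applies. In case (ii), $w\to\infty$ and $m\to\infty$. Then $b\to1$ by Proposition 2, and Theorem 1 applies. ∎

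**Proof of Theorem 5.** Constants may depend on $d,N,r$ and $\alpha$. Let $t_a=\bar F^{-1}(p(a))$. On $(0,1)$, the function $H'(a)=e^{dt_a-d^2/2}/N$ is smooth and has a strictly negative derivative. Also $H$ is continuous on $[0,1]$. By compactness there are $c_1,c_2>0$ such that, with $\kappa=H'(\alpha)>0$,
$$c_1(a-\alpha)^2\le H(\alpha)+\kappa(a-\alpha)-H(a)\le c_2(a-\alpha)^2\qquad(0\le a\le1).\tag{6}$$
The right inequality and (5) prove the claim about the cue-swap gate.

For the lower bound, take $\theta=K^{-1/(2m-1)}$, so that $K\theta^{2m}=\theta$. For large $K$ we have $N\theta\le1/2$. Give the references the law $P_\theta^{\otimes K}$ of Lemma 7, with expectation $\mathbb E$. Let $\mathbb E'$ refer to clean references with null law $F_\theta$.

Since $\chi^2(G\|F)=e^{d^2}-1$ is finite, Lemma 7 bounds the chi-square divergence of the second reference law from the first by $(1+C\theta^{2m})^K-1\le C'\theta$. By the Cauchy–Schwarz inequality, every bounded function $g$ of the references and every constant $g_0$ satisfy
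$$|\mathbb E'g-\mathbb Eg|\le C\sqrt{\theta\,\mathbb E(g-g_0)^2}.\tag{7}$$

Fix a valid gate. Let $a(D)$ and $h(D)$ be its false-alarm and hit rates under $(F,G)$, given the references $D$. We use [1, Theorem 6(ii)]: for independent scores and a uniformly placed relevant memory with $G\ll F$, the largest hit rate at a given false-alarm rate is attained by thresholding the largest likelihood ratio and naming its position. Here that ratio increases with the score, so $h\le H(a)$.

Put $\Lambda=\mathrm{Hit}_N-\mathbb Eh$. By (6),
$$\Lambda\ge\kappa(\alpha-\mathbb Ea)+c_1\mathbb E(a-\alpha)^2,$$
and both terms are nonnegative by validity. With (7) this gives
$$\mathbb E'a\ge\alpha-C\Lambda-C\sqrt{\theta\Lambda},\qquad\mathbb E'h\ge\mathrm{Hit}_N-\Lambda-C\sqrt\theta .$$

A row with law $F_\theta^{\otimes N}$ draws no entry from $G$ with probability $(1-\theta)^N$. It draws exactly one, at a uniform position, with probability $N\theta(1-\theta)^{N-1}$. Validity in the clean instance with null law $F_\theta$ therefore implies
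$$\alpha\ge(1-N\theta)\big(\mathbb E'a+N\theta\,\mathbb E'h\big).$$
Combining the last two displays and using $\alpha/(1-N\theta)=\alpha+\alpha N\theta+O(\theta^2)$, we obtain
$$N(\mathrm{Hit}_N-\alpha)\le C\big(\Lambda/\theta+\sqrt{\Lambda/\theta}+\sqrt\theta\big).$$
The left side is a positive constant and $\theta\to0$. Hence $\Lambda\ge c\theta=cK^{-1/(2r+1)}$ for all large $K$. ∎

**Proof of Proposition 6.** (i) Let $\psi(v)=\mathbb P(\mathrm{Bin}(N,1-v^{1/N})\le r)$. Differentiation gives
$$\psi'(v)=\binom{N-1}r\big(v^{-1/N}-1\big)^r.$$
This is nonincreasing, so $\psi$ is concave. On a null store, $T_0$ has the continuous distribution function $V(t)=\mathbb EF_0(t)^N$. By stochastic dominance, independence of the $F_k$ and Jensen's inequality,
$$\mathbb P(M_k<t\text{ for all }k\ge1)\le\big(\mathbb E\,\psi(F_1(t)^N)\big)^K\le\psi(V(t))^K .$$
Since $V(T_0)$ is uniform, $\mathbb P(T_0>\max_{k\ge1}M_k)\le\int_0^1\psi(v)^K\,dv=b$. So the runner-up gate is valid. Its hit rate on separated instances is unchanged. The converse in Theorem 1(i) still applies, because the new model contains the old one.

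(ii) Let each cue independently draw $Y$ distributed as the maximum of $N$ uniforms. Give it the null law $\mathrm U[0,Y]$ and the relevant score $Y$, so that its ROC curve is identically $1$. Let every reference have one relevant memory, at a uniform position.

Given the maximum of $N$ independent uniforms and its position, the other entries are independent and uniform below it. On a positive store the whole array is therefore i.i.d. $\mathrm U[0,1]$. This is also the law of a null store with clean references, so a valid gate speaks with probability at most $\alpha$.

On a positive store, $T_0=Y$ and $-N\ln T_0$ is standard exponential. On a null store, $T_0=YY'$ with $Y'$ an independent copy of $Y$, so $-N\ln T_0$ is a sum of two independent standard exponentials. The threshold $e^{-x/N}$ thus has false-alarm rate $1-(1+x)e^{-x}=\alpha$ and hit rate $1-e^{-x}$. ∎
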